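\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers,sort&compress]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\Pbb}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\cF}{\mathcal F}
\newcommand{\Ksp}{K_{\mathrm{sp}}}
\newcommand{\Nsrc}{N_{\mathrm{src}}}
\newcommand{\Isrc}{I_{\mathrm{src}}}
\newcommand{\Fone}{\mathrm{F1}}
\newcommand{\ind}{\mathbf 1}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Why Does Calibration Beat Source Labels?\\
One Chernoff Bound for Both Sides of the Separation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
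When many weak sources observe a sparse vector through unknown signs, calibrating the signs reduces the number of samples needed to find its support. Xiang and Zhou proved this through a recovery theorem and a lower bound on the F1 score. We give short, self-contained proofs of both, built on one Chernoff bound for a random set of coordinates. With calibration, the set consists of the coordinates with large noise. Without calibration, it is the support itself: an F1 score above the trivial baseline is already a Chernoff tail event, whatever the size of the estimate. No binomial coefficient or entropy has to be estimated. The same proofs improve the dependence on the recovery tolerance and, for a uniformly random support, rule out every fixed F1 level above $2/3$, which is the largest possible range.
\end{abstract}

\section{Introduction}

An average reveals a weak signal only if the measurements agree on its sign. If half of the sensors in an array are wired backwards, the signal drops out of their mean and survives only in their covariance. Xiang and Zhou \citep{xz} quantified this loss in a sparse Gaussian model. Their main result is a statistical separation made of two theorems. Given calibration metadata, top-$k$ thresholding succeeds at the sparse-mean scale \citep[Theorem~4]{xz}. Given only source labels, every estimator fails below the sparse-PCA scale \citep[Theorem~8]{xz}.

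Both original proofs count candidate solutions. The recovery proof takes a union bound over all signed sparse vectors, and uses Gaussian concentration for Lipschitz functions to control the source amplitudes. The lower bound estimates sums of binomial coefficients by binary entropies, builds an index decoder, reduces the data to sparse PCA, bounds a mutual information, and applies Fano's inequality.

We count coordinates instead. Let $S$ be a uniformly random $k$-subset of $d$ coordinates, and let $T$ be any fixed guess. Guessing all coordinates earns the F1 score $f_0=2k/(k+d)$. The guess $T$ earns at least $f$ exactly when
\[
|S\cap T|\ge f\,\frac{k+|T|}{2},
\qquad\text{whereas}\qquad
\E|S\cap T|\le f_0\,\frac{k+|T|}{2}.
\]
So the overlap must exceed its mean by a factor of at least $f/f_0$, regardless of $|T|$. A Chernoff bound makes this exponentially unlikely, and Jensen's inequality passes from fixed guesses to estimators. For recovery, the same Chernoff bound shows that few coordinates are noisy enough to mislead thresholding. Our contributions are:

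\begin{enumerate}
\item We prove both theorems in full, including the lower bound for the particular packing prior of \citep{xz}. The tools are the binomial theorem, the inequalities of Markov and Jensen, and elementary Gaussian formulas.
\item For the uniform prior, we obtain the lower bound with no packing, distance, or decoder. It holds at every F1 level $1-\tau$ with $\tau<1/3$. The argument of \citep{xz} requires $\tau<1/129$.
\item For recovery to tolerance $\varepsilon$, we replace the term $\varepsilon^{-2}k\log(ed/k)$ in the signal requirement by $k\log(2ed/(\varepsilon k))$.
\end{enumerate}

The Chernoff bound and the Jensen step are classical, and Section~\ref{sec:related} gives their sources. What we add is the direct use of the F1 score as a tail event, and a proof in which one short lemma does the counting for both theorems.

\section{Model, calibration, and scores}

\subsection{Sources with unknown signs}

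We use the model of \citep{xz}. The unknown vector $V\in\R^d$ has $k$ nonzero entries, each equal to $\pm1/\sqrt k$. Its support is $S\subseteq[d]$. From each of $L$ sources we receive $s$ samples,
\[
W_{\ell r}=\theta R_\ell\sigma_\ell V+\xi_{\ell r},
\qquad \ell\in[L],\ r\in[s],
\]
where $\theta>0$. The signs $\sigma_\ell$ are uniform on $\{\pm1\}$, the amplitudes $R_\ell$ are distributed as $|N(0,1)|$, and $\xi_{\ell r}\sim N(0,I_d)$. These variables are independent of each other and of $V$. Put
\begin{gather*}
n=Ls,\qquad \lambda=\theta^2s,\qquad \kappa=\E R_\ell=\sqrt{2/\pi},\\
\Ksp=k\log\frac{ed}{k},\qquad
\Isrc=\frac L2\bigl[\lambda-\log(1+\lambda)\bigr].
\end{gather*}
A \emph{source-labelled estimator} is a possibly randomized function of the indexed array $W=(W_{\ell r})$.

\subsection{What does calibration supply?}

Let $E$ be the source design, which is independent of all the variables above. Metadata is \emph{valid} if, given $(\sigma,E)$, it is independent of $(V,R,\xi)$ and all other task data. \emph{Calibration weights} are a nonzero vector $q\in\R^n$ computed from valid metadata, $E$, and independent randomness. We need only one consequence: conditioning on $(q,\sigma,E,V)$ does not change the law of $(R,\xi)$.

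With $Q_\ell=\sum_rq_{\ell r}$, the weighted statistic, the \emph{aligned mass}, and the \emph{aligned source count} are
\[
X_q=\frac{\sum_{\ell,r}q_{\ell r}W_{\ell r}}{\norm q_2},
\qquad
M_q=\frac{\ip Q\sigma^2}{\norm q_2^2},
\qquad
\Nsrc=\frac{\ip Q\sigma^2}{\norm Q_2^2},
\]
where $\Nsrc=0$ if $Q=0$. The \emph{top-$k$ estimator} $\widehat V$ equals $\mathrm{sign}((X_q)_j)/\sqrt k$ on the $k$ coordinates where $|X_q|$ is largest, and is zero elsewhere.

\subsection{How a support estimate is scored}

An estimate $T\subseteq[d]$ may have any size. Its score is
\[
\Fone(T,S)=\frac{2|S\cap T|}{k+|T|}
=\frac{2|S\cap T|}{2|S\cap T|+|S\triangle T|}.
\]
The baseline score, and the exponent that measures the cost of beating it, are
\[
f_0=\frac{2k}{k+d},
\qquad
H(f)=\frac k2\Bigl[f\log\frac f{f_0}-f+f_0\Bigr]
\quad(f_0<f\le1).
\]
Note that $H(f)>0$, and that $f_0\le2/3$ when $k\le d/2$.

A \emph{maximal packing} is an inclusion-maximal family of $k$-subsets of $[d]$ whose pairwise symmetric differences have size greater than $k/32$. The greedily constructed family that defines the prior in \citep[Theorem~8]{xz} is a maximal packing.

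\section{Main results}

We state the two sides of the separation and then combine them. Complete proofs are in Appendix~\ref{app:proofs}.

\subsection{With calibration, few coordinates can mislead}

\begin{theorem}[Calibrated recovery]
\label{thm:upper}
Let $q$ be calibration weights and let $0<\varepsilon,\delta<1$. Condition on $(q,\sigma,E,V)$, and suppose that
\begin{equation}
\label{eq:signal}
\theta^2\kappa^2M_q\ge32k\log\frac{2ed}{\varepsilon k}+\frac{64}{\varepsilon}\log\frac2\delta,
\qquad
\Nsrc\ge8\pi\log\frac2\delta.
\end{equation}
Then the top-$k$ estimator satisfies $|\ip{\widehat V}V|\ge1-\varepsilon$ with probability at least $1-\delta$.
\end{theorem}

Since $k\le\Ksp$ and $1+\log(2/\varepsilon)\le2/\varepsilon$, the first condition holds as soon as
\begin{equation}
\label{eq:simple}
\theta^2\kappa^2M_q\ge64\,\varepsilon^{-1}\bigl(\Ksp+\log(2/\delta)\bigr).
\end{equation}
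Thus Theorem~\ref{thm:upper} contains \citep[Theorem~4]{xz}, which has $\varepsilon^{-2}$ in place of $\varepsilon^{-1}$.

\subsection{With source labels alone, a high F1 score is a tail event}

\begin{theorem}[F1 lower bound]
\label{thm:lower}
Let $1\le k\le d/2$ and $V=k^{-1/2}\ind_S$. Let $T$ be the support of any source-labelled estimator.
\begin{enumerate}
\item[(a)] If $S$ is uniform on all $k$-subsets of $[d]$, then for $f_0<f\le1$,
\[
\Pbb\bigl(\Fone(T,S)\ge f\bigr)\le\frac{\Isrc+\log2}{H(f)}.
\]
\item[(b)] If $S$ is uniform on a maximal packing, then
\[
\Pbb\bigl(\Fone(T,S)\ge128/129\bigr)\le\frac{\Isrc+\log2}{H(63/64)}.
\]
\end{enumerate}
In particular, fix any $0<\tau<1/3$ in case (a), or $\tau=1/129$ in case (b). There are $c,C_0>0$, depending only on this choice, such that $\Ksp\ge C_0$ and $\Isrc\le c\Ksp$ imply
\[
\Pbb\bigl(\Fone(T,S)\ge1-\tau\bigr)\le\tfrac12.
\]
\end{theorem}

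The last assertion in case (b) is \citep[Theorem~8]{xz}. For its weak-source form, write $\theta^2=2\mu^2$. When $\lambda\le1$, the integral $\lambda-\log(1+\lambda)=\int_0^\lambda t/(1+t)\,dt$ lies between $\lambda^2/4$ and $\lambda^2/2$. Hence
\begin{equation}
\label{eq:weak}
\tfrac12\mu^4ns\le\Isrc\le\mu^4ns=\tfrac14\lambda\theta^2n,
\end{equation}
and the hypothesis on $\Isrc$ reads $\mu^4ns\lesssim\Ksp$.

\begin{remark}[The range of F1 levels]
The range $\tau<1/3$ cannot be enlarged, because $T=[d]$ always scores $2/3$ when $d=2k$. If instead $d/k\to\infty$, then $H(f)\sim f\Ksp/2$ for each fixed $f\in(0,1]$. In case (a), $\Isrc=o(\Ksp)$ then forces the F1 score to zero in probability.
\end{remark}

\subsection{The two bounds separate when sources are weak}

\begin{corollary}[Micro-source separation]
\label{cor:separation}
Take either prior in Theorem~\ref{thm:lower}, with its constants $\tau,c,C_0$. Let $k\le d/2$, $\Ksp\ge C_0$, $\lambda\le1$, and $0<\delta<1$. Suppose that calibration gives $M_q\ge\beta^2n$ for some $\beta>0$, and that
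\[
\frac{32\pi}{\tau\beta^2}\Bigl(\Ksp+\log\frac2\delta\Bigr)
\le\theta^2n\le\frac{4c\Ksp}{\lambda}.
\]
Then the top-$k$ estimator reaches F1 score at least $1-\tau$ with probability at least $1-\delta$. Every source-labelled estimator does so with probability at most $1/2$.
\end{corollary}

For fixed $\tau,\beta,\delta$, the endpoints of this window have ratio of order $1/\lambda$. Thus the window opens as the individual sources become weak. No separate assumption on $\Nsrc$ is needed.

\section{Related work}
\label{sec:related}

The model, the aligned mass, and the separation are due to Xiang and Zhou \citep{xz}, and theirs is the only earlier proof we know. We keep their division of the recovery error into an amplitude event and a noise event, and their choice of pure noise as the reference law. Information-theoretic bounds for support recovery appear earlier in sparse PCA \citep{aw} and compressed sensing \citep{rg}.

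The closest alternative route to the lower bound is the packing-free Fano method of Duchi and Wainwright \citep{dw}; see also \citep{cgz}. Followed as in their sparse-mean example, it would convert F1 into Hamming distance and then estimate the ratio of a ball's cardinality to a binomial coefficient. Inequality~\eqref{eq:guess} below replaces both steps. Our change of measure \eqref{eq:jensen} is the known Fano inequality for general events \citep[Section~3]{gms}, derived by the one-line Jensen argument behind the Donsker--Varadhan formula \citep{blm}. Bounding a maximal packing through its covering property is Gilbert's idea \citep{gilbert}. The baseline $f_0$ is also known: Lipton, Elkan, and Narayanaswamy \citep{len} showed that an uninformative classifier maximizes its expected F1 by predicting every example positive.

Lemma~\ref{lem:chernoff} is a standard Chernoff bound under the product condition studied in \citep{ps,ik}. The idea of comparing top-$k$ selection with a fixed threshold appears in Butucea, Mammen, Ndaoud, and Tsybakov \citep[Proposition~6]{bmnt}, and sharp Hamming-risk bounds for sparse means are in \citep{bnst}. The symmetrization that we apply to the amplitudes is a textbook device \citep{blm}. These references give credit only; each of these steps is proved below.

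\section{Conclusion}

Both sides of the separation come down to how many coordinates of a random set fall in a fixed set. Calibrated thresholding errs only as much as the set of noisy coordinates allows. A source-labelled estimator with little information behaves like a fixed guess, and a fixed guess rarely meets a random support in enough places. Working with these overlaps directly removes the enumeration from both proofs and sharpens both statements.

\begin{thebibliography}{99}
\small

\bibitem{aw}
A.~A. Amini and M.~J. Wainwright.
High-dimensional analysis of semidefinite relaxations for sparse principal components.
\emph{Annals of Statistics}, 2009. arXiv:0803.4026.

\bibitem{blm}
S.~Boucheron, G.~Lugosi, and P.~Massart.
\emph{Concentration Inequalities}. Oxford University Press, 2013.

\bibitem{bmnt}
C.~Butucea, E.~Mammen, M.~Ndaoud, and A.~B. Tsybakov.
Variable selection, monotone likelihood ratio and group sparsity.
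arXiv:2112.15042.

\bibitem{bnst}
C.~Butucea, M.~Ndaoud, N.~A. Stepanova, and A.~B. Tsybakov.
Variable selection with Hamming loss.
\emph{Annals of Statistics}, 2018. arXiv:1512.01832.

\bibitem{cgz}
X.~Chen, A.~Guntuboyina, and Y.~Zhang.
On Bayes risk lower bounds.
\emph{Journal of Machine Learning Research}, 2016. arXiv:1410.0503.

\bibitem{dw}
J.~C. Duchi and M.~J. Wainwright.
Distance-based and continuum Fano inequalities with applications to statistical estimation.
arXiv:1311.2669, 2013.

\bibitem{gms}
S.~Gerchinovitz, P.~M\'enard, and G.~Stoltz.
Fano's inequality for random variables.
arXiv:1702.05985, version of September 2018.

\bibitem{gilbert}
E.~N. Gilbert.
A comparison of signalling alphabets.
\emph{Bell System Technical Journal}, 1952.

\bibitem{ik}
R.~Impagliazzo and V.~Kabanets.
Constructive proofs of concentration bounds.
ECCC Report TR10-072, 2010.

\bibitem{len}
Z.~C. Lipton, C.~Elkan, and B.~Narayanaswamy.
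Thresholding classifiers to maximize F1 score.
arXiv:1402.1892, 2014.

\bibitem{ps}
A.~Panconesi and A.~Srinivasan.
Randomized distributed edge coloring via an extension of the Chernoff--Hoeffding bounds.
\emph{SIAM Journal on Computing}, 1997.

\bibitem{rg}
G.~Reeves and M.~Gastpar.
Approximate sparsity pattern recovery: Information-theoretic lower bounds.
arXiv:1002.4458, 2010.

\bibitem{xz}
Y.~Xiang and Y.~Zhou.
Can metadata fix the gauge? Calibration turns sparse multi-source learning from sparse PCA into sparse mean recovery.
arXiv:2610.25663, 2026.

\end{thebibliography}

\appendix

\section{Proofs}
\label{app:proofs}

\subsection{A Chernoff bound for random sets}

\begin{lemma}[Overlap with a fixed set]
\label{lem:chernoff}
Let $B\subseteq[d]$ be a random set with $\Pbb(U\subseteq B)\le p^{|U|}$ for all $U\subseteq[d]$. If $T\subseteq[d]$ is fixed, $m>0$, and $p|T|\le m\le x$, then
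\[
\Pbb(|B\cap T|\ge x)\le e^{x-m}(m/x)^x.
\]
\end{lemma}

\begin{proof}
For $u=x/m-1\ge0$, the binomial theorem gives
\[
\E(1+u)^{|B\cap T|}=\sum_{U\subseteq T}u^{|U|}\,\Pbb(U\subseteq B)\le(1+up)^{|T|}\le e^{x-m}.
\]
Now apply Markov's inequality.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

All probabilities are conditional on $(q,\sigma,E,V)$. Negating $q$ only negates $\widehat V$, so assume $\ip Q\sigma>0$. The weights $w_\ell=Q_\ell\sigma_\ell/\ip Q\sigma$ satisfy $\sum_\ell w_\ell=1$ and $\sum_\ell w_\ell^2=1/\Nsrc$, and
\[
X_q=\theta\sqrt{M_q}\,\bar R\,V+Z,
\qquad \bar R=\sum_\ell w_\ell R_\ell,
\qquad Z\sim N(0,I_d).
\]

\paragraph{Amplitudes.}
Let $G,G'$ be independent standard normals. For real $t$, Jensen's inequality, symmetry, and $\bigl||G'|-|G|\bigr|\le|G'-G|$ give
\[
\E e^{t(\kappa-|G|)}\le\E\cosh\bigl(t(|G'|-|G|)\bigr)\le\E\cosh\bigl(t(G'-G)\bigr)=e^{t^2}.
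\]
By independence, $\E e^{t(\kappa-\bar R)}\le e^{t^2/\Nsrc}$. Markov's inequality at $t=\kappa\Nsrc/4$ yields
\[
\Pbb(\bar R\le\kappa/2)\le e^{-\kappa^2\Nsrc/16}\le\delta/2.
\]

\paragraph{Noisy coordinates.}
Put $\eta=\frac14\theta\kappa\sqrt{M_q/k}$ and $B=\{j:|Z_j|\ge\eta\}$. Coordinates belong to $B$ independently, each with probability at most $p=e^{-\eta^2/2}$. With $x=\varepsilon k/2$, the first condition in \eqref{eq:signal} says exactly that $(edp/x)^x\le\delta/2$. In particular $dp\le x$, and Lemma~\ref{lem:chernoff} with $T=[d]$ and $m=dp$ gives $\Pbb(|B|\ge x)\le\delta/2$.

So with probability at least $1-\delta$ we have $\bar R>\kappa/2$ and $|B|<\varepsilon k/2$. The nonzero entries of $X_q-Z$ then exceed $2\eta$ in magnitude. Hence the entries of $X_q$ on $S\setminus B$ have the correct sign and magnitude above $\eta$, while those outside $S\cup B$ have magnitude below $\eta$. The selected set therefore either contains $S\setminus B$ or lies inside $S\cup B$. In both cases at least $k-|B|$ selected coordinates contribute $1/k$ to $\ip{\widehat V}V$, and each of the others contributes at least $-1/k$. Thus $\ip{\widehat V}V\ge1-2|B|/k\ge1-\varepsilon$. \qed

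\subsection{Proof of Theorem~\ref{thm:lower}}

\paragraph{A fixed guess.}
A uniform $k$-set $S$ satisfies $\Pbb(U\subseteq S)=\prod_{i=0}^{|U|-1}\frac{k-i}{d-i}\le(k/d)^{|U|}$. Fix $T\subseteq[d]$ and $f_0<f\le1$, and put $z=(k+|T|)/2$. Since $|T|\le d$, we have $k|T|/d\le f_0z$. Lemma~\ref{lem:chernoff} with $m=f_0z$ and $x=fz$ gives
\begin{equation}
\label{eq:guess}
\Pbb\bigl(\Fone(T,S)\ge f\bigr)
=\Pbb\bigl(|S\cap T|\ge fz\bigr)
\le e^{-z[f\log(f/f_0)-f+f_0]}
\le e^{-H(f)}.
\end{equation}

\paragraph{From fixed guesses to estimators.}
Take either prior on $S$. Let $\Pbb_0$ be the law in which $W$ is replaced by independent standard Gaussian noise, with the prior and the estimator's own randomness unchanged. Under $\Pbb_0$ the output $T$ is independent of $S$.

Under the true law $\Pbb$, the products $R_\ell\sigma_\ell$ are independent standard normals. Hence $W\sim N(0,I_{nd}+\lambda\Pi)$ given $V$, where $\Pi$ projects onto the span of $L$ orthonormal vectors: the $\ell$th equals $V/\sqrt s$ at each sample of source $\ell$ and zero elsewhere. The density ratio $\Lambda=d\Pbb/d\Pbb_0$ therefore satisfies
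\[
\log\Lambda=\frac{\lambda\norm{\Pi W}_2^2}{2(1+\lambda)}-\frac L2\log(1+\lambda).
\]
As $\E\norm{\Pi W}_2^2=L(1+\lambda)$, we get $\E\log\Lambda=\Isrc$. For any event $A$ with $\Pbb_0(A)\le e^{-h}$, Jensen's inequality now gives
\begin{equation}
\label{eq:jensen}
h\,\Pbb(A)-\Isrc=\E\log\frac{e^{h\ind_A}}{\Lambda}\le\log\E_0e^{h\ind_A}\le\log2.
\end{equation}
By \eqref{eq:guess}, applied conditionally on $T$, the uniform prior allows $A=\{\Fone(T,S)\ge f\}$ and $h=H(f)$. This proves (a).

\paragraph{The packing prior.}
Let $\cF$ be a maximal packing and $h=H(63/64)$. By maximality, every $k$-set has F1 score at least $63/64$ against some member of $\cF$. Summing \eqref{eq:guess} over $T\in\cF$ gives $1\le|\cF|e^{-h}$. Next, $\Fone(T,S)\ge128/129$ forces $|S\triangle T|\le|S\cap T|/64\le k/64$. For a given $T$, the triangle inequality allows at most one such $S\in\cF$. This event thus has $\Pbb_0$-probability at most $1/|\cF|\le e^{-h}$, and \eqref{eq:jensen} proves (b).

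\paragraph{Constants.}
Fix $2/3<f\le1$. The ratio $H(f)/\Ksp$ is a positive continuous function of $d/k\in[2,\infty)$ with limit $f/2$ at infinity, so its infimum $b$ is positive. Use $f=1-\tau$ in case (a) and $f=63/64$ in case (b). The last assertion follows with $c=b/4$ and $C_0=4\log(2)/b$. \qed

\subsection{Proof of Corollary~\ref{cor:separation}}

The lower endpoint of the window gives \eqref{eq:simple} with $\varepsilon=\tau$. Since $\norm Q_2^2\le s\norm q_2^2$ and $\lambda\le1$, it also gives
\[
\Nsrc\ge M_q/s\ge\theta^2M_q\ge8\pi\log(2/\delta).
\]
So Theorem~\ref{thm:upper} applies, and the support of $\widehat V$ has F1 score at least $|\ip{\widehat V}V|$. By \eqref{eq:weak}, the upper endpoint gives $\Isrc\le c\Ksp$, so Theorem~\ref{thm:lower} applies as well. \qed

\section{Limitations}

Like the two theorems of \citep{xz}, our results take the calibration weights as given. We do not revisit the spectral method that builds such weights from a noisy graph \citep[Lemma~6]{xz}, which neither theorem uses, or the computational separation, which rests on a hardness conjecture. The full range $\tau<1/3$ is proved for the uniform prior only. The numerical constants in Theorem~\ref{thm:upper} are not optimized.

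\end{document}
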